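# Tight Approximation Bounds for 3D Integrated Circuit White Space Redistribution in the Stacked-Tile Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—White space can cool a three-dimensional integrated circuit by moving hot blocks on different layers out of alignment. The method of Chen, Zhou, and Dick does this one axis at a time and one layer at a time. We ask how much must be lost by treating the axes, or the layers, separately. We use their stacked-tile model, which has $L$ layers with fixed topologies, at most $N\times N$ tiles, and vertical heat flow only. We give a polynomial-time $O(\log N)$-approximation for the peak temperature rise, measured against the optimum over all layers and both axes. In its randomized form, the algorithm chooses every $y$ coordinate without looking at power. Nevertheless, unless P = NP, no polynomial-time algorithm has ratio $o(\log N)$, even if it treats the axes jointly. For every fixed $L\ge2$, it is NP-hard to improve on the ratio $L$, which is attained by moving nothing. Among randomized rules that place each layer without seeing the others, the best worst-case ratio is $(1+o(1))(\log_2N)^2$.**

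## I. Introduction

In a three-dimensional (3D) integrated circuit, blocks that lie above one another share a path to the heat sink. White space allows such blocks to be moved apart without changing the topology of any layer. We study how closely an efficient algorithm can approach the coolest such placement.

Chen, Zhou, and Dick [1] formulate this problem on a grid of tiles. Their first phase treats each layer in isolation. Their second phase uses dynamic programming to optimize one axis of one layer exactly, given the layers already processed. They note that the combined procedure need not be optimal, and they do not bound the loss.

Other white space algorithms minimize wirelength [2] or make room for thermal vias [3], [4]. Recent 3D floorplanning work optimizes differentiable temperature proxies [5]. To our knowledge, none of these methods has an approximation guarantee for peak temperature. Chu and Wong [6] do prove guarantees for thermal placement, but for a single layer of equal cells that may be permuted freely.

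When only one axis is free, the problem is a form of resource leveling with precedence constraints; see [7], [8] for the complexity of related scheduling problems. A time-indexed linear program [9], [10] with randomized rounding [11], [12] then gives ratio $O(\log N/\log\log N)$. We use this standard combination and do not claim it as new. It does not extend directly to two axes, because the expected temperature is bilinear in the distributions of the $x$ and $y$ coordinates. Our lower bound shows that this obstacle cannot be removed unless P = NP.

Our other tools also have precedents. Spreading a task over its time window appears in force-directed scheduling [13] and in the average-rate heuristic [14], and independent random delays appear in packet routing [15]. Our reductions use monotone rows and columns, as in Grid Tiling with inequalities [16]. They repeat a formula until some copy is read consistently, as in [17].

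The contribution of this work is the set of bounds in Table I. The upper bounds for two axes rest on a power-blind way of sliding a layer, which raises expected temperatures by only a logarithmic factor. The hardness results show that, in the worst case, no efficient algorithm avoids a loss of this order. In the table, $MR$ is the motion range and $c>0$ is an absolute constant. An instance is *light* if one layer can contribute only a small part of the optimal peak (Definition 1).

**TABLE I. Worst-case ratios in the stacked-tile model**

| Setting | Upper bound | Lower bound |
|---|---|---|
| Both axes | $O(\log N)$ | $c\log N$ † |
| Both axes, fixed $L\ge2$ | $L$ | $L$ † |
| Both axes, $\varepsilon$-light, fixed $MR\ge4$ | $O(\log MR)$ | $c\log MR$ † |
| One axis | $O(\log N/\log\log N)$; $1+2\varepsilon$ if $\varepsilon$-light | not studied here |
| Both axes, each layer placed in isolation | $(1+o(1))(\log_2N)^2$ | $(1-o(1))(\log_2N)^2$ |

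† For polynomial-time algorithms, unless P = NP.

## II. Layer-Local Redistribution with Random Sliding

This section formulates the problem and determines what can be achieved when each layer is placed in isolation. Section III coordinates the layers.

### II.A. Problem Formulation

We follow [1, Sec. III]. The chip has $L$ layers, each with $M$ rows and $N$ columns of unit tiles, where $M\le N$. There are $n$ blocks in total. Block $i$ has integer width $w_i$ and height $h_i$, and its lower left tile has integer coordinates $(x_i,y_i)$.

Power dissipated on layer $l$ is weighted by $(l-1)R_L+R_H$, where $R_L$ and $R_H$ are the inter-layer and heat sink resistances. Let $p_i:\mathbb Z^2\to\mathbb R_{\ge0}$ be the weighted tile power of block $i$ when the block is placed at the origin. It vanishes outside the block. By [1, Eq. (17)], the temperature rise at the top of the stack is

$$T(z)=\sum_i p_i\big(z-(x_i,y_i)\big). \tag{1}$$

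This is zero for $z$ outside the chip. We write $T_{\max}=\max_zT(z)$.

Each layer has constraint graphs $G_H$ and $G_V$, given by a sequence pair [18]. A placement is *legal* if it meets three conditions:

1. $x_j\ge x_i+w_i$ for every edge $(i,j)$ of $G_H$, and $y_j\ge y_i+h_i$ for every edge $(i,j)$ of $G_V$.
2. Every block lies inside the chip.
3. Every coordinate is within $MR$ of its value in a given original placement, which itself meets conditions 1 and 2.

**Problem SWR (Stacked White Space Redistribution):** Find a legal placement of all layers that minimizes $T_{\max}$.

We denote the optimum by $OPT$. As for the dynamic program of [1], polynomial time means polynomial in the number of tiles and the size of the remaining input. We state bounds for exact logarithms and exponentials. Evaluating them to polynomially many bits adds an arbitrarily small relative error.

Let $p>0$ be the largest value of any $p_i$. Blocks on one layer do not overlap, so a layer contributes at most $p$ to any tile. Every legal placement therefore satisfies

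$$p\le OPT\le T_{\max}\le Lp\le L\cdot OPT. \tag{2}$$

**Definition 1:** For $0<\varepsilon\le1$, an instance is *$\varepsilon$-light* if $p\ln(MN)\le\varepsilon^2\,OPT$.

### II.B. Sliding a Layer Between Its Extreme Placements

The constraints on $x$ and those on $y$ are independent. The legal $y$ vectors of a layer are closed under coordinatewise minimum and maximum. (Closure under minimum also underlies [1, Lemma 1].) Hence there are a least legal vector $\underline y$ and a greatest legal vector $\overline y$, both computable by longest paths. For $0\le\theta<1$, define

$$y_i(\theta)=\big\lfloor(1-\theta)\,\underline y_i+\theta\,(\overline y_i+1)\big\rfloor. \tag{3}$$

To *slide* a layer along the $y$ axis, we draw one value $\theta$ for the whole layer from the density

$$\psi(\theta)=\frac1{2\ln2\,\max\{\theta,1-\theta\}} \tag{4}$$

and use $y(\theta)$. The vectors $\underline x,\overline x$ and sliding along the $x$ axis are defined in the same way. All slides are independent, and none uses power information.

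**Lemma 1:** The vector $y(\theta)$ is legal for every $\theta\in[0,1)$.

*Proof:* Both $\underline y$ and $\overline y+\mathbf 1$ satisfy every inequality $y_j\ge y_i+h_i$, so their convex combinations do as well. Rounding down preserves these inequalities because $h_i$ is an integer. Finally, $\underline y\le y(\theta)\le\overline y$, which gives conditions 2 and 3. ■

Let $D=\min\{2MR,N-1\}$. Define $\kappa(0)=1$, $\kappa(d)=\frac12\log_2(1+1/|d|)$ for $1\le|d|\le D$, and $\kappa(d)=0$ otherwise. The sum of these values telescopes:

$$\Lambda:=\sum_d\kappa(d)=1+\log_2(D+1)\le1+\log_2N. \tag{5}$$

**Lemma 2:** For every legal vector $y^*$, block $i$, and integer $d$,

$$\Pr[\,y_i(\theta)-y_i^*=d\,]\le\kappa(d).$$

*Proof:* The cases $d=0$ and $|d|>D$ are immediate. Let $a=\overline y_i-\underline y_i+1$. If the event is possible, it equals $\{k/a\le\theta<(k+1)/a\}$, where $k=y_i^*+d-\underline y_i$.

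If $d>0$, then $k\ge d$. Since $\psi(\theta)\le1/(2\theta\ln2)$, the probability is at most $\frac12\log_2(1+1/k)\le\kappa(d)$.

If $d<0$, then $a-1-k\ge|d|$, and the same calculation applies to $1-\theta$. ■

The bound in Lemma 2 does not depend on the block. We can therefore compare a slid placement with translates of the whole optimal temperature profile.

**Theorem 1:** Let $(x^*,y^*)$ be an optimal placement. If $x^*$ is kept and every layer is slid along the $y$ axis, then $\mathbb E\,T(z)\le\Lambda\cdot OPT$ for every tile $z$. If every layer is slid along both axes, then $\mathbb E\,T(z)\le\Lambda^2\cdot OPT$.

*Proof:* Let $T^*$ be the optimal profile. In the first case, Lemma 2 gives

$$\mathbb E\,T(z)\le\sum_i\sum_d\kappa(d)\,p_i\big(z-(0,d)-(x_i^*,y_i^*)\big)=\sum_d\kappa(d)\,T^*\big(z-(0,d)\big)\le\Lambda\cdot OPT.$$

In the second case, the two displacements of a block are independent. The same calculation gives

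$$\mathbb E\,T(z)\le\sum_{e,d}\kappa(e)\kappa(d)\,T^*\big(z-(e,d)\big)\le\Lambda^2\cdot OPT.\qquad■$$

We pass from expected temperatures to the peak by the standard argument of [11], [12].

**Lemma 3:** Suppose that the layers receive independent random legal placements, and that $\mathbb E\,T(z)\le\mu$ for all $z$. Then for every $\eta>0$,

$$\mathbb E\,T_{\max}\le\frac{\eta\mu+p\ln(MN)}{\ln(1+\eta)}\le\Big(1+\frac\eta2\Big)\Big(\mu+\frac{p\ln(MN)}\eta\Big). \tag{6}$$

If each layer's distribution is an explicit list, a placement whose peak meets these bounds can be found deterministically in time polynomial in the input and the lists.

*Proof:* Let $Z_l(z)\in[0,p]$ be the contribution of layer $l$ to tile $z$. By convexity, $(1+\eta)^{Z_l(z)/p}\le1+\eta Z_l(z)/p$. Define

$$\Phi=\sum_{z\text{ in the chip}}(1+\eta)^{T(z)/p}.$$

Independence gives $\mathbb E\,\Phi\le MNe^{\eta\mu/p}$. Since $T_{\max}\le p\ln\Phi/\ln(1+\eta)$, Jensen's inequality proves the first bound. The second follows from $\ln(1+\eta)\ge\eta/(1+\eta/2)$.

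For the deterministic version, fix the layers one at a time, each time minimizing the conditional expectation of $\Phi$. This expectation never increases. It is a sum of $MN$ products of single-layer terms, so it can be evaluated from the lists. ■

### II.C. Optimality Among Layer-Local Rules

**Definition 2:** A rule is *layer-local* if the distribution of each layer's placement depends only on that layer's data, its index, and $M,N,L,MR,R_L,R_H$. The rule may use the layer's powers, unlimited computation, and random bits shared with other layers.

The first phase of [1] works in this manner. The next theorem shows that sliding is the best such rule, including the leading constant.

**Theorem 2:** As $N\to\infty$, sliding every layer along both axes gives $\mathbb E\,T_{\max}\le(1+o(1))(\log_2N)^2\,OPT$. If the number of layers is unrestricted, every layer-local rule has instances with $\mathbb E\,T_{\max}\ge(1-o(1))(\log_2N)^2\,OPT$.

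*Proof:* The upper bound follows from Theorem 1, Eq. (2), and Lemma 3 with $\eta=(\ln N)^{-1/2}$.

For the lower bound, let $M=N$, $MR=\lfloor N/\log_2N\rfloor$, $A=2MR+1$, and $\omega_a=\log_2(1+1/a)$. Let $C$ be the set of tiles with both coordinates in $[A,N-1-A]$.

For each $a\times b$ rectangle of tiles $R$ that meets $C$ and has $a,b\le A$, we build a layer containing one *cross*. A cross is a center block with four abutting arm blocks that consume no power. Here the center is a single tile of weighted power $\omega_a\omega_b$, originally at a middle tile of $R$. The arms have thickness 1, and their lengths are the distances from $R$ to the four chip boundaries. The sequence pair is

(left, upper, center, lower, right), (left, lower, center, upper, right).

The arms confine the center to $R$. Translating the whole cross takes the center legally to any tile of $R$.

For $z\in C$, let $S_z$ be the stack of the layers with $z\in R$. Index a layer by $a$, $b$, and the lower left corner of $R$ modulo $(a,b)$. Each index occurs exactly once in each stack. The rule therefore treats the layer of $R$ identically in every stack that contains it. Let $q_R(z)$ be the probability that it puts the center at $z$, and let $\omega(R)=\omega_a\omega_b$. Then

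$$\sum_{z\in C}\mathbb E\,[T(z)\text{ in }S_z]=\sum_R\omega(R)\sum_{z\in R\cap C}q_R(z)\ge\sum_{R\subseteq C}\omega(R)\ge(N-3A)^2\big(\log_2(A+1)\big)^2.$$

Since $|C|\le N^2$, some stack has expected peak at least $(1-o(1))(\log_2N)^2$.

It remains to show that $OPT\le1$ for every $S_z$. On each axis, move every center to the end of $R$ that is farther from $z$, breaking ties toward the larger coordinate. An interval containing 0 whose chosen end is $d$ has length between $|d|+1$ and $2|d|+1$. Each such length occurs at most once, and

$$\sum_{a=|d|+1}^{2|d|+1}\omega_a=\log_2\frac{2|d|+2}{|d|+1}=1.$$

Multiplying the bounds for the two axes shows that every tile has temperature at most 1. ■

## III. Inter-Layer Optimization with Linear Programming

Sliding loses one logarithm per axis. We now remove one of them by optimizing the $x$ axis of all layers together.

### III.A. Problem Formulation of the Linear Program

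Suppose that every layer is slid along the $y$ axis. If block $i$ is placed at column $t$, its expected contribution to tile $z$ is

$$c_i(t,z)=\mathbb E\,p_i\big(z-(t,y_i(\theta))\big).$$

The variable $F_{i,t}$ represents the probability that $x_i\le t$. We set $F_{i,t}=0$ for $t<\underline x_i$ and $F_{i,t}=1$ for $t\ge\overline x_i$.

**Problem LP:** Minimize $\mu$ subject to

$$F_{i,t-1}\le F_{i,t}\quad\text{for all }i,t, \tag{7}$$

$$F_{j,t+w_i}\le F_{i,t}\quad\text{for all }t\text{ and all edges }(i,j)\text{ of each }G_H, \tag{8}$$

$$\sum_i\sum_t(F_{i,t}-F_{i,t-1})\,c_i(t,z)\le\mu\quad\text{for all tiles }z. \tag{9}$$

Constraints (7) and (8) are the time-indexed precedence constraints studied in [9], [10].

### III.B. Value and Rounding of the Linear Program

**Lemma 4:** The optimal value of Problem LP is at most $\Lambda\cdot OPT$.

*Proof:* Take an optimal placement. Set $F_{i,t}=1$ if $x_i^*\le t$, and $F_{i,t}=0$ otherwise. Legality gives (7) and (8). Theorem 1 gives (9) with $\mu=\Lambda\cdot OPT$. ■

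**Lemma 5:** Let $(F,\mu)$ be feasible. For each layer, draw $\tau$ uniformly from $(0,1]$, independently of all other choices, and set

$$x_i(\tau)=\min\{t:F_{i,t}\ge\tau\}.$$

Then $(x(\tau),y(\theta))$ is legal, and $\mathbb E\,T(z)\le\mu$ for all $z$. Each layer has at most $(nN)^2$ possible outcomes.

*Proof:* Clearly $\underline x\le x(\tau)\le\overline x$. For an edge $(i,j)$, Constraint (8) gives $F_{i,x_j-w_i}\ge F_{j,x_j}\ge\tau$, so $x_i\le x_j-w_i$. Together with Lemma 1, this proves legality.

We have $\Pr[x_i(\tau)=t]=F_{i,t}-F_{i,t-1}$, and $\tau$ is independent of $\theta$. Hence $\mathbb E\,T(z)$ is the left side of (9).

Each coordinate is a monotone function of $\tau$ or $\theta$ with at most $N$ values. A layer therefore has at most $nN$ distinct vectors on each axis. ■

## IV. Complete Two-Phase Algorithm and Its Guarantee

Algorithm 1 combines the preceding steps. Its first phase fixes the distribution of the $y$ coordinates, and its second phase optimizes the $x$ coordinates against that distribution.

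**Algorithm 1** Slide-and-Solve, with parameter $\eta>0$

```
1: Compute the least and greatest legal x and y vectors of each layer.
2: Phase 1: list the vectors y(θ) of each layer, with probabilities.
3: Phase 2: solve Problem LP and list the vectors x(τ) of each layer,
   with probabilities.
4: for each layer, in any order, do
5:     Fix it at the listed pair (x, y) that minimizes the
       conditional expectation of Φ.
6: end for
```

**Theorem 3:** Algorithm 1 is deterministic and runs in polynomial time. It returns a legal placement with

$$T_{\max}\le\Big(1+\frac\eta2\Big)\Big(\Lambda\cdot OPT+\frac{p\ln(MN)}\eta\Big). \tag{10}$$

For suitable $\eta$, its ratio is $O(\log N)$ on all instances and $(1+\varepsilon/2)(\Lambda+\varepsilon)$ on $\varepsilon$-light instances.

If the $y$ coordinates are prescribed, and the optimum is taken over $x$ only, the corresponding ratios are $O(\log N/\log\log N)$ and $1+2\varepsilon$.

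*Proof:* Lemmas 3–5 give (10) and the running time. The first two ratios follow from (2) and Definition 1, with $\eta=1$ and $\eta=\varepsilon$ respectively.

If $y$ is prescribed, use it in place of the slide. The LP value is then at most the one-axis optimum, which is at least $OPT$. Apply (6) with $\eta=\ln(MN)$ or with $\eta=\varepsilon$. ■

If lines 4–6 are replaced by sampling, (10) holds in expectation, and the $y$ coordinates do not depend on power at all.

The additive bound (10) also holds with lateral heat flow. Consider the resistive network with one node for each tile of each layer. Let the vertical resistances be $R_L,R_H>0$, let the lateral conductance be uniform within each layer, and let the side walls be insulated. Let $OPT'$ be the optimal peak over all nodes.

**Corollary 1:** In this network, one can find in polynomial time a legal placement with peak at most $(1+\eta/2)\big(\Lambda\cdot OPT'+p\ln(LMN)/\eta\big)$.

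*Proof:* Temperatures are linear in the powers, with nonnegative coefficients. Heating every tile of one layer at weighted power $p$ produces no lateral flow and a rise of at most $p$. Thus a layer still contributes at most $p$ to any node, and Lemma 3 holds with $LMN$ nodes in place of $MN$ tiles. We redefine $c_i$ as the expected response of a node to block $i$. It remains to prove the first claim of Theorem 1.

Join the chip to its mirror image in the $y$ direction, forming a cylinder of $2M$ rows. Let $g_i$ and $g_i'$ be the profiles on the cylinder caused by block $i$ at its optimal position and by its mirror image. By symmetry, no heat crosses the two seams when both are powered. Hence $\sum_i(g_i+g_i')$ is the reflected optimal profile, and it is at most $OPT'$ everywhere.

Moving block $i$ by $d$ translates $g_i$ by $d$ and $g_i'$ by $-d$. Because $\kappa$ is even, Lemma 2 bounds the expected temperature of node $z$ by

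$$\sum_d\kappa(d)\sum_i(g_i+g_i')\big(z-(0,d)\big)\le\Lambda\cdot OPT'.\qquad■$$

With lateral flow, $p$ may exceed $OPT'$, so Corollary 1 does not by itself give a ratio.

## V. Hardness Results

We return to model (1) and show that Theorem 3 is tight up to a constant factor when both axes are free. We use the following consequence of the PCP theorem.

**Gap-3SAT** [19, Prop. 2.1.2]: Consider formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some constant $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\delta$ fraction of the clauses.

We call formulas of the second kind *far*. After adding unused variables, we may assume that there are $r$ clauses and $r$ variables. Let $J=6r^2$. All chips in this section have $M=N$.

### V.A. Encoding a Formula in One Layer

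For odd $t$, let $Q_t(z)$ be the $t\times t$ square of tiles centered at tile $z$. A *formula layer* is specified by an odd scale $s\le MR/4$ and a set $\Xi=\{\xi_1<\xi_2<\cdots\}$ of tile coordinates. These coordinates must be at least $20s$ from one another and from $0$ and $N-1$.

The tiles $z=(\xi_a,\xi_b)$ are called *sites*. Site column $a$ represents clause $a\bmod r$, and site row $b$ represents variable $b\bmod r$. A site is *active* if its variable occurs in its clause. In that case, let $\beta\in\{0,1,2\}$ be the position of the literal in the clause, and let $\alpha\in\{0,1\}$ be the truth value that falsifies the literal. At other sites, set $\alpha=\beta=0$.

**Blocks.** Each site has a cross whose center originally occupies $Q_{3s}(z)-2s(\alpha,\beta)$. The center has weighted power 1 per tile if the site is active, and no power otherwise. The left and right arms have the height of the center. The lower and upper arms have its width.

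In the original placement, each arm extends to the nearest *cut*. Between consecutive site columns $a$ and $a+1$, the cut is $x=\xi_a+10s$, and cuts between site rows are defined likewise. The outer cuts are $x=0$, $x=N-2s$, $y=0$, and $y=N-4s$. Since each center lies in $Q_{11s}(z)$, every arm has length at least $4s$.

**Topology.** Give the center at site $(\xi_a,\xi_b)$ the label $(X,Y)=(3a,3b)$. Give its arms the labels $(3a\pm1,3b)$ and $(3a,3b\pm1)$, according to their directions. The sequence pair sorts the blocks by $X-Y$ and by $X+Y$, with ties broken arbitrarily.

Let $(\Delta X,\Delta Y)$ be the label of $j$ minus the label of $i$. An edge $(i,j)$ of $G_H$ then implies $\Delta X\ge\max\{1,|\Delta Y|\}$, and an edge of $G_V$ implies $\Delta Y\ge\max\{1,|\Delta X|\}$. Conversely, the differences $(1,0)$ and $(0,1)$ give edges of $G_H$ and $G_V$, respectively.

**Lemma 6:** A formula layer has the following properties.

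1. In every legal placement, the $x$ displacements of the centers in a site row lie in $[0,2s]$ and are nondecreasing from left to right. The $y$ displacements of the centers in a site column lie in $[0,4s]$ and are nondecreasing from bottom to top.
2. For any integers $u_b\in[0,2s]$ and $v_a\in[0,4s]$, translating each cross $(a,b)$ by $(u_b,v_a)$ gives a legal placement.

*Proof:* The horizontal arms and centers of a site row form a path in $G_H$. Originally they abut and extend from $0$ to $N-2s$. This proves the first claim for rows, and the argument for columns is the same.

For the second claim, the chip boundary and the motion range are clearly respected. Consider an edge $(i,j)$ of $G_H$. There are four cases.

- *Same cross.* The inequality follows from $X_i<X_j$ and the shape of the cross.
- *Different crosses in the same site column.* If $\Delta X=2$, both blocks are horizontal arms, so $|\Delta Y|\ge3$. If $\Delta X=1$, one block is a horizontal arm, so $|\Delta Y|\ge2$. Neither is possible for an edge of $G_H$.
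- *Different crosses in the same site row.* A cut originally separates the blocks, and they receive the same $x$ displacement.
- *Different site rows and columns.* The blocks cannot be a right arm and a left arm that meet the same cut, since that would give $\Delta X=1$ and $|\Delta Y|\ge3$. Their original horizontal gap is therefore at least an arm length, which is at least $4s$. Their displacements differ by at most $4s$.

Exchanging the axes proves the inequalities for $G_V$. ■

Call the sites in $J$ consecutive site rows and $J$ consecutive site columns a *full array*. An active site $z$ is *covered* if its center block contains $Q_s(z)$.

**Lemma 7:** If the formula is satisfiable, some legal placement puts the center of every active site $z$ inside $Q_{11s}(z)\setminus Q_s(z)$. If the formula is far, every legal placement covers at least a $\delta/6$ fraction of the active sites in each full array.

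*Proof:* Given a satisfying assignment, let $u_b$ be $2s$ times the value of the row's variable. Let $v_a$ be $2s$ times the position of a true literal in the column's clause. This placement is legal by Lemma 6. At an active site, the center is $Q_{3s}(z)$ translated by $(u_b-2s\alpha,\;v_a-2s\beta)$. Both entries lie in $\{0,\pm2s,\pm4s\}$. They are not both zero, because the selected literal is true. The first claim follows.

Now take any legal placement for a far formula. If a center has displacement $(u,v)$, round $u/(2s)$ and $v/(2s)$ to the nearest integers, rounding halves up. Call the results its *truth reading* and its *literal reading*. By Lemma 6, the truth reading changes at most once along a site row. The literal reading changes at most twice along a site column.

Split a full array into $36r^2$ subarrays of $r\times r$ sites. The full array contains at most $3J=18r^2$ changes, so at least half of the subarrays contain none.

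In such a subarray, the rows define a truth assignment, and every column selects one literal of its clause. At least $\delta r$ clauses are false. For each of them, the site of the selected literal has readings $(\alpha,\beta)$. Its center is displaced from $Q_{3s}(z)$ by at most $s$ on each axis, so the site is covered. Each subarray has $3r$ active sites, which gives the fraction $\delta/6$. ■

### V.B. Logarithmic Lower Bound

We stack formula layers that have the same sites but different scales. For a satisfiable formula, their hot blocks fit in disjoint rings around each site. For a far formula, many of them meet at the middle of some site.

**Theorem 4:** There is an absolute constant $c>0$ for which the following hold.

1. It is NP-hard to approximate Problem SWR within $c\log_2N$. This holds even when $L=O(\log N)$ and every powered block is a square of weighted power 1 per tile.
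2. For every fixed $MR\ge4$ and $\varepsilon\in(0,1]$, it is NP-hard to approximate $\varepsilon$-light instances within $c\log_2MR$. Here the number of layers is unrestricted.

*Proof:* For an integer $m\ge1$, let

$$S=11^{m-1},\qquad\Xi=\{20Sa:1\le a\le J\},\qquad N=20S(J+1)+1.$$

For any $MR\ge4S$, stack $m$ formula layers on $\Xi$, with scales $1,11,\dots,11^{m-1}$.

Suppose that the formula is satisfiable. The rings $Q_{11s}(z)\setminus Q_s(z)$ are pairwise disjoint over all sites and scales. Lemma 7 therefore gives $OPT=1$.

Suppose that the formula is far. In any legal placement, each layer covers at least a $\delta/6$ fraction of the common active sites. Some site is then covered on at least $\delta m/6$ layers, so $OPT\ge\delta m/6$.

For the first claim, take $m=\lceil\log_2r\rceil$ and $MR=4S$. The instance has size polynomial in $r$, and $m=\Theta(\log N)$.

For the second claim, take $m=1+\lfloor\log_{11}(MR/4)\rfloor$, which is $\Omega(\log MR)$, and use $N$ copies of every layer. The two cases become $OPT\le N$ and $OPT\ge\delta mN/6$. By Lemma 6, the $N$ copies of a powered center always stay inside $Q_{11s}(z)$. Comparing areas gives $OPT\ge9N/121$ in both cases. Since $p=1$, the instance is $\varepsilon$-light for all sufficiently large $r$. ■

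On light instances, Theorems 3 and 4 separate the one-axis and two-axis problems sharply. Either axis can be optimized to within $1+2\varepsilon$ when the other is given. With both axes free, the best polynomial-time ratio is $\Theta(\log MR)$ unless P = NP.

### V.C. A Fixed Number of Layers

When $L$ is fixed, nesting the construction gives the exact threshold.

**Theorem 5:** For every fixed $L\ge2$, it is NP-hard to distinguish $L$-layer instances with $OPT=1$ from those with $OPT=L$. Here $N$ and $MR$ are part of the input. Unless P = NP, no polynomial-time algorithm therefore improves on the ratio $L$ in (2).

*Proof:* Let $s_l=(40J+1)^{L-l}$ for $0\le l\le L$. Set $N=s_0$, $MR=4s_1$, and

$$\Xi_0=\{(N-1)/2\},\qquad\Xi_l=\{\xi+20s_lt:\ \xi\in\Xi_{l-1},\ 0\le t<J\}.$$

Layer $l$ is the formula layer with scale $s_l$ on $\Xi_l$. We regard the middle tile of the chip as the only site of level 0.

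Each site $z$ of level $l-1$ generates $J\times J$ sites of level $l$, which we call its children. They form a full array. Since $(s_{l-1}-1)/2\ge20Js_l$, they lie in $Q_{s_{l-1}}(z)$, at least $20s_l$ from its boundary tiles. By induction, the spacing requirement holds on every layer. The instance has polynomial size because $L$ is fixed.

Let $U_l$ be the union of the squares $Q_{s_l}(z)$ over the sites of level $l$. Then $U_0\supseteq U_1\supseteq\cdots\supseteq U_L$. If the formula is satisfiable, Lemma 7 places all powered blocks of layer $l$ in $U_{l-1}\setminus U_l$. These sets are disjoint, so $OPT=1$.

If the formula is far, take any legal placement and start from the level-0 site $z_0$. By Lemma 7, each $z_{l-1}$ has a covered child $z_l$. The squares $Q_{s_l}(z_l)$ are nested, so tile $z_L$ is heated by all $L$ layers. Together with (2), this gives $OPT=L$. ■

## VI. Conclusion

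We determined the worst-case cost of separating the axes, and of isolating the layers, in the stacked-tile model of white space redistribution. Sliding one axis without regard to power and optimizing the other gives ratio $O(\log N)$. Unless P = NP, no polynomial-time algorithm improves on this by more than a constant factor, and for a fixed number of layers none improves on the trivial ratio $L$. If each layer must be placed in isolation, the best ratio is $(1+o(1))(\log_2N)^2$.

These are worst-case results, and we have not evaluated the algorithm on benchmarks. The lower bounds assume vertical heat flow only. The leading constant of the polynomial-time threshold and the exact threshold for a single axis remain open.

## References

[1] Y. Chen, H. Zhou, and R. P. Dick, "Integrated circuit white space redistribution for temperature optimization," in *Proc. Design, Automation and Test in Europe*, 2011.

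[2] X. Tang, R. Tian, and M. Wong, "Optimal redistribution of white space for wire length minimization," in *Proc. Asia and South Pacific Design Automation Conf.*, 2005, pp. 412–417.

[3] X. Li, Y. Ma, X. Hong, S. Dong, and J. Cong, "LP based white space redistribution for thermal via planning and performance optimization in 3D ICs," in *Proc. Asia and South Pacific Design Automation Conf.*, 2008, pp. 209–212.

[4] E. Wong and S. Lim, "Whitespace redistribution for thermal via insertion in 3D stacked ICs," in *Proc. Int. Conf. Computer Design*, 2007, pp. 267–272.

[5] S. Ren et al., "CLIP-3D: Closed-loop evaluation of performance and physical constraints for 3D ICs," arXiv:2607.12788, 2026.

[6] C. C. N. Chu and D. F. Wong, "A matrix synthesis approach to thermal placement," *IEEE Trans. Computer-Aided Design*, vol. 17, no. 11, 1998.

[7] P. Bendotti, L. Brunod Indrigo, P. Chrétienne, and B. Escoffier, "Resource leveling: Complexity of a UET two-processor scheduling variant and related problems," arXiv:2406.08104, 2024.

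[8] R. Das and H. Sun, "Almost tight approximation hardness and online algorithms for resource scheduling," arXiv:2509.01086, 2025.

[9] S. Chaudhuri, R. A. Walker, and J. E. Mitchell, "Analyzing and exploiting the structure of the constraints in the ILP approach to the scheduling problem," *IEEE Trans. VLSI Systems*, vol. 2, no. 4, 1994.

[10] R. H. Möhring, A. S. Schulz, F. Stork, and M. Uetz, "On project scheduling with irregular starting time costs," *Operations Research Letters*, vol. 28, 2001.

[11] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, 1987.

[12] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Computer and System Sciences*, vol. 37, no. 2, 1988.

[13] P. G. Paulin and J. P. Knight, "Force-directed scheduling for the behavioral synthesis of ASIC's," *IEEE Trans. Computer-Aided Design*, vol. 8, no. 6, 1989.

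[14] F. Yao, A. Demers, and S. Shenker, "A scheduling model for reduced CPU energy," in *Proc. Symp. Foundations of Computer Science*, 1995.

[15] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, no. 2, 1994.

[16] D. Marx and A. Sidiropoulos, "The limited blessing of low dimensionality: When 1−1/d is the best possible exponent for d-dimensional geometric problems," in *Proc. Symp. Computational Geometry*, 2014.

[17] D. Lokshtanov, D. Marx, and S. Saurabh, "Known algorithms on graphs of bounded treewidth are probably optimal," in *Proc. Symp. Discrete Algorithms*, 2011.

[18] H. Murata, K. Fujiyoshi, S. Nakatake, and Y. Kajitani, "VLSI module placement based on rectangle-packing by the sequence-pair," *IEEE Trans. Computer-Aided Design*, vol. 15, no. 12, 1996.

[19] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, pp. 634–652, 1998.
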